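# The Dual Variable of Low Rank Matrix Completion Cannot Be Sketched

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched Frank-Wolfe methods store an $n\times n$ solution of rank $r$ in $O(nr)$ numbers, but keep one dual coordinate for each observed entry. We show that neither sketching nor discarding observations can remove this second cost. There are incoherent matrices of constant rank that nuclear norm minimization recovers exactly, with a constant strict complementarity gap, yet every selection of $n^{2-o(1)}$ of the observations leads to relative error $1-o(1)$. Oblivious linear sketches of that size fail in the same way. The obstruction begins at rank two. In rank one, $2n-1$ observations always suffice, while in rank two, order $n^2$ observations can all be indispensable. The latter example also gives generic minimally universally rigid frameworks on the line with quadratically many edges.

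**AMS subject classifications.** 90C06, 90C22, 15A83, 52C25.

## 1 Introduction

A Frank-Wolfe method for matrix optimization has two things to remember. One is the decision variable $X$. The other is the vector of predictions $z=\mathcal AX$, called the dual variable, from which the gradient is formed. Yurtsever, Udell, Tropp and Cevher [23] replaced $X$ by a linear sketch whose size is proportional to the rank of the solution. Ding and Udell [10] added stochastic gradients and inexact singular vectors. They pointed out that $z$ can then be the bottleneck, since it often has one coordinate per observation, and they recommend their method when $z$ is short. This paper asks whether $z$ can always be made short.

**Matrix Completion.** We observe the entries of a rank $r$ matrix $X^0\in\mathbf R^{m\times n}$, $m\le n$, on a pattern $\mathcal O$ of size $d$. The map $P_{\mathcal O}$ sets all other entries to zero. A *dual sketch* of size $s$ is a linear map $\mathcal S:\mathbf R^{\mathcal O}\to\mathbf R^s$. It defines the problem

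$$
\begin{array}{ll}\text{minimize}&\tfrac12\|\mathcal SP_{\mathcal O}(X-X^0)\|^2\\ \text{subject to}&\|X\|_*\le\alpha .\end{array}\tag{1}
$$

The identity sketch gives ordinary matrix completion. A *selection* is a sketch that keeps $s$ of the observed entries, with arbitrary nonzero weights. Subsamples, coresets and working sets are all selections.

Algorithm 1 is the method of [23] applied to (1). It stores $O(s+nr)$ numbers. We charge nothing for storing $\mathcal S$ or $\mathcal O$, which only strengthens our lower bounds.

> **Algorithm 1** Frank-Wolfe with both variables sketched
>
> 1. **Input:** $\mathcal A=\mathcal SP_{\mathcal O}$, $b=\mathcal AX^0$, radius $\alpha$ and rank $r$.
> 2. **Initialize:** Draw Gaussian $\Psi\in\mathbf R^{n\times(2r+1)}$ and $\Phi\in\mathbf R^{(4r+3)\times m}$. Set $(z,Y^C,Y^R)=0$.
> 3. **For** $k=0,1,2,\dots$, find a top singular pair $(u,v)$ of $\mathcal A^*(z-b)$. With $X_+=-\alpha uv^T$, update
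> $$(z,Y^C,Y^R)\leftarrow\tfrac{k}{k+2}(z,Y^C,Y^R)+\tfrac{2}{k+2}(\mathcal AX_+,X_+\Psi,\Phi X_+).$$
> 4. **Output:** The rank $r$ reconstruction from $(Y^C,Y^R)$.

**Success and Failure.** Call $\mathcal S$ *faithful* if $X^0$ is the only solution of (1) for $\alpha=\|X^0\|_*$. The output of Algorithm 1 then converges to $X^0$ in expectation [10, 23]. To measure failure, define

$$
\operatorname{val}(\mathcal S,X^0)=\min\{\|X\|_*:\ \mathcal SP_{\mathcal O}(X-X^0)=0\}.
$$

For every $\alpha$, a solution of (1) of least nuclear norm has norm at most $\operatorname{val}(\mathcal S,X^0)$. If the nonzero singular values of $X^0=U\Sigma V^T$ are equal, taking the inner product with $UV^T$ gives

$$
\|X\|_*\le c\|X^0\|_*\quad\Longrightarrow\quad\|X-X^0\|_F\ge(1-c)\|X^0\|_F. \tag{2}
$$

So when the value is small, that solution is far from $X^0$ for every radius, and so are its low rank truncations.

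Suppose the full problem recovers $X^0$. Since $X^0$ has only $O(nr)$ parameters, three questions arise.

1. Is there a small faithful sketch that can be drawn before the observed values are seen?
2. Is there a small faithful selection, if we may inspect the values and compute without limit?
3. How many of the observations can be indispensable?

There is reason for optimism. For an incoherent matrix, $O(nr\log n)$ uniformly random entries suffice, by work running from Candès and Recht [6] through Chen [8] to Hariri [15]. Every weighted graph, however irregular, has a spectral sparsifier with $O(n)$ edges [5]. Nevertheless, we prove the following.

1. Oblivious sketches can require size $n^{2-o(1)}$ even to do appreciably better than the zero matrix. This happens at a fixed rank, with optimal coherence and condition number (Theorem 3).
2. On the same instances, the best selection also requires size $n^{2-o(1)}$. For each $\eta>0$, sketches and selections of size $n^{2-\eta}$ can incur constant relative error already in rank two (Theorem 4).
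3. In rank one, $m+n-1$ of the observations always suffice (Theorem 2). In rank two, more than a third of all $mn$ entries can be indispensable (Theorem 6).

The exponent two is the largest possible, since $d\le n^2$.

The storage $O(d+nr)$ is called optimal in [11, 23] in a model whose primitives return vectors of length $d$. That argument leaves open whether a problem with fewer measurements has the same solution. The memory lower bounds of [18, 19] concern general convex functions given by an oracle. We know of no earlier bound of our kind for completion problems with a solution of bounded rank. Our bounds concern compression of the convex program. They do not assert that every recovery algorithm, convex or not, needs large memory.

Section 2 describes two cases in which compression works. Sections 3 and 4 construct and analyze the hard instances. Section 5 treats indispensable entries and rigidity.

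**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_\infty$ for the largest absolute entry. We identify $\mathbf R^{\mathcal O}$ with the matrices supported on $\mathcal O$. A *completion* is a matrix that agrees with $X^0$ on $\mathcal O$. The compact singular value decomposition of $X^0$ is $U\Sigma V^T$. A square $X^0$ is *flat* if its nonzero singular values are equal and all rows of $U$ and $V$ have the same norm. Its coherence and condition number are then both one. A *signing* of $X^0$ is a matrix $D_1X^0D_2$, where $D_1,D_2$ are diagonal with entries $\pm1$. The all ones vector is $\mathbf 1$, and $C$ denotes an absolute constant.

## 2 Faithful Dual Sketches

### 2.1 Certificates and Gaussian sketches

A *certificate* is a matrix $Z\in\mathbf R^{\mathcal O}$ with

$$
\|Z\|\le1,\qquad ZV=U,\qquad Z^TU=V.
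$$

Its *gap* is $1-\|Z-UV^T\|$, the usual measure of strict complementarity. For $\gamma>0$, we call $(X^0,\mathcal O)$ *$\gamma$-regular* if it has a certificate of gap at least $\gamma$, and $P_{\mathcal O}(USV^T)\neq0$ for every nonzero $S\in\mathbf R^{r\times r}$. Signings preserve regularity, since we may replace $Z$ by $D_1ZD_2$.

The following facts are standard. A proof appears in the appendix.

**Proposition 1.**

1. *$X^0$ is a completion of least nuclear norm if and only if it has a certificate.*
2. *If $Z$ is a certificate and $X$ is a completion with $\|X\|_*\le\|X^0\|_*$, then $X=ZR$ for some $R\succeq0$ whose range lies in $\{y:\|Zy\|=\|y\|\}$.*
3. *For a regular instance, the identity sketch is faithful.*

The first theorem applies the Gaussian width method of [7, 20].

**Theorem 1.** *Let $(X^0,\mathcal O)$ be $\gamma$-regular with certificate $Z$, and suppose no row or column has more than $D$ observed entries. A standard Gaussian sketch of size*

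$$
s\ge C\big(nr+\gamma^{-2}(D+\log n)\|Z\|_F^2\big)
$$

*is faithful with probability at least $1-e^{-s/8}$.*

*Proof.* Let $T=\{UA^T+BV^T\}$, and let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $T$. If $\|X^0+\Delta\|_*\le\|X^0\|_*$, the subgradient inequality gives

$$
0\ge\langle UV^T,\Delta\rangle+\|\Delta_\perp\|_*\ge\langle Z,\Delta\rangle+\gamma\|\Delta_\perp\|_* .
$$

Hence $\|\Delta_\perp\|_*\le\gamma^{-1}\|Z\|_F\|P_{\mathcal O}\Delta\|_F$. By Proposition 1, $P_{\mathcal O}\Delta\ne0$ for each such $\Delta\neq0$. Let $\mathcal K$ be the set of the resulting unit vectors $P_{\mathcal O}\Delta/\|P_{\mathcal O}\Delta\|_F$.

Split a standard Gaussian $G\in\mathbf R^{\mathcal O}$ as $G_1+G_2$, where $G_1$ is its projection onto $P_{\mathcal O}T$. Then $G_2\perp T$, so

$$
w:=\mathbf E\sup_{Y\in\mathcal K}\langle G,Y\rangle\le\sqrt{2nr}+\gamma^{-1}\|Z\|_F\,\mathbf E\|G_2\|.
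$$

Independence and Jensen's inequality give $\mathbf E\|G_2\|\le\mathbf E\|G\|$, and $\mathbf E\|G\|\le C\sqrt{D+\log n}$ by [4]. Gordon's theorem [14] says that, for $w<\sqrt{s-1}$, the kernel of $\mathcal S$ meets $\mathcal K$ with probability at most $\exp(-(\sqrt{s-1}-w)^2/2)$. ∎

Under uniform sampling at a rate $p$ for which the least squares certificate of [6] has constant gap, $\|Z\|_F^2=O(r/p)$ and $D=O(np)$. A sketch of size $O(nr)$ is then faithful.

### 2.2 Rank one

In rank one, no assumption on the pattern is needed.

**Theorem 2.** *If a rank one matrix is the unique completion of least nuclear norm, then it has a faithful selection of size at most $m+n-1$.*

*Proof.* Scale so that $X^0=uv^T$ with $\|u\|=\|v\|=1$. Consider the bipartite graph of observed entries between the supports of $u$ and $v$. It is connected. Otherwise, negating $u$ and $v$ on one component would give a second completion of the same norm.

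Let $Z$ be a certificate. For a set $A$ of row vertices with neighborhood $B$,

$$
\|u_A\|^2=u_A^TZv=u_A^TZv_B\le\|u_A\|\|v_B\|.
$$

This is Hall's condition for the weights $u_i^2$ and $v_j^2$. So there are edge weights $\pi_{ij}\ge0$ with row sums $u_i^2$ and column sums $v_j^2$. Take an extreme such $\pi$. Its support is a forest, which we extend to a spanning tree. We select the entries of this tree.

Put $Z'_{ij}=\pi_{ij}/(u_iv_j)$ on the forest and zero elsewhere. For $x,y$ supported on the supports of $u,v$,

$$
\|x\|^2+\|y\|^2-2x^TZ'y=\sum\pi_{ij}(x_i/u_i-y_j/v_j)^2 .
$$

Thus $Z'$ is a certificate on the tree. Its top right singular space is spanned by the restrictions $v_c$ of $v$ to the components $c$ of the forest, and $Z'v_c=u_c$.

By Proposition 1, a completion from the tree of norm at most one has the form $\sum R_{cc'}u_cv_{c'}^T$ with $R\succeq0$. The forest entries force $R_{cc}=1$. The other tree entries force $R_{cc'}=1$ along a connected graph on the components. So $R$ is the Gram matrix of equal unit vectors, and the completion is $X^0$. ∎

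## 3 Instances with No Small Dual Sketch

We now state the main result.

**Theorem 3.** *There is an absolute constant $r$ with the following property. For every $\eta\in(0,1)$ and infinitely many $n$, there are a flat $n\times n$ matrix $X^0$ of rank $r$ and a pattern $\mathcal O$ such that:*

1. *Every signing of $X^0$ is $\tfrac12$-regular on $\mathcal O$, and so is recovered exactly.*
2. *For every signing $X$ and every selection $\mathcal S$ of size at most $n^{2-\eta}$,*
$$\operatorname{val}(\mathcal S,X)\le\eta\|X\|_*.\tag{3}$$
3. *For every linear sketch $\mathcal S$ of size at most $n^{2-\eta}$, a uniformly random signing $X$ satisfies (3) with probability at least $1-\eta$.*

**Theorem 4.** *For every $\eta\in(0,1)$ there is $\gamma>0$ such that Theorem 3 holds with $r=2$, with $\gamma$-regularity in part 1, and with $(1-\gamma)\|X\|_*$ on the right side of (3). The entries of $X^0$ are $\pm1$.*

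By (2), the relative error in Theorem 3 is at least $1-\eta$. The sketch in part 3 may depend on $\mathcal O$ and on everything except the signs. By averaging, any random sketch drawn independently of the signs fails on some fixed signing with probability at least $1-\eta$.

Some independence is necessary in part 3. A sketch made of the certificate itself and $r^2$ suitable entries is faithful, but writing it down requires a dual solution.

Part 2 also rules out sparse approximate certificates. Every $Z\in\mathbf R^{\mathcal O}$ with at most $n^{2-\eta}$ nonzero entries satisfies $\langle Z,X\rangle\le\eta\|Z\|\|X\|_*$. This applies, for example, to any combination of stochastic gradients that together touch that few entries. We do not know whether $\gamma$ in Theorem 4 can be independent of $\eta$.

**The Construction.** Both theorems come from enlarging a problem of fixed size. A *template* is a regular instance $(H,\mathcal O_+\cup\mathcal O_-)$, where $H\in\mathbf R^{n_0\times n_0}$ and the patterns $\mathcal O_+$ and $\mathcal O_-$ are disjoint. Its certificate splits accordingly as $Z_0=Z_++Z_-$.

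Fix an integer $q\ge1$, a number $\rho\in(0,1)$ and a dimension $k$. Draw $x_1,\dots,x_N,y_1,\dots,y_N$ independently and uniformly from the unit sphere of $\mathbf R^k$. Put

$$
t_{ij}=x_i^Ty_j,\qquad\delta=N^{-1/(2q+3)},\qquad n=n_0N .
$$

The *lifted instance* has $X^0=H\otimes\mathbf 1\mathbf 1^T$, with blocks of size $N\times N$. Entry $(i,j)$ of block $(a,b)$ is observed when

$$
(a,b)\in\mathcal O_+\ \text{ and }\ |t_{ij}-\rho|\le\delta^q,\qquad\text{or}\qquad(a,b)\in\mathcal O_-\ \text{ and }\ |t_{ij}|\le\delta .
$$

The matrix $X^0$ has the rank of $H$, is flat if $H$ is, and has $\|X^0\|_*=N\|H\|_*$. In statements about the lifted instance, $N\to\infty$ with all other parameters fixed.

**The Decoy.** Let $A_+$ and $A_-$ agree with $H$ on $\mathcal O_+$ and $\mathcal O_-$, respectively. Let $\Gamma_{ij}=t_{ij}^q$, and define

$$
X'=A_-\otimes\mathbf 1\mathbf 1^T+\rho^{-q}(A_+-A_-)\otimes\Gamma .
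$$

Since $\Gamma_{ij}$ is the inner product of the unit vectors $x_i^{\otimes q}$ and $y_j^{\otimes q}$, we have $\|\Gamma\|_*\le N$. On the two kinds of observed entries, $(t_{ij}/\rho)^q$ equals $1+O(\delta^q)$ and $O(\delta^q)$, respectively. Hence

$$
\|X'\|_*\le N\big(\|A_-\|_*+\rho^{-q}\|A_+-A_-\|_*\big),\qquad\|P_{\mathcal O}(X'-X^0)\|_\infty=O(\delta^q).\tag{4}
$$

The decoy almost fits the data. The full pattern rejects it because a certificate can take $q$ derivatives across the thin band $|t|\le\delta$. A small sketch cannot reject it, because the errors that the sketch sees are cheap to repair.

Sphere graphs are a familiar source of hard instances for semidefinite programs [12]. High order differences across thin slabs appear in Alexander's work on discrepancy [1].

## 4 Theoretical Guarantees for the Lifted Instance

### 4.1 Exact recovery

**Theorem 5.** *Let the template certificate have gap at least $\gamma_0$, and suppose*

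$$
0<\gamma<\min\{\gamma_0,\ 1-\rho,\ 1-\rho^{q+1}\|Z_+\|\}.
$$

*For a sufficiently large fixed $k$, the lifted instance is $\gamma$-regular with probability tending to one.*

We build a certificate on the whole sphere, sample it, and then correct its row and column sums. Each step uses one lemma.

Let $P_{\ell,k}$ be the Gegenbauer polynomial of degree $\ell$ for the sphere in $\mathbf R^k$, normalized by $P_{\ell,k}(1)=1$. Let $g_k$ be the density of $x^Ty$ for independent uniform $x,y$. Integral operators are taken with respect to the uniform probability measure. The Funk–Hecke formula [3] says that the operator with kernel $(\psi/g_k)(x^Ty)$ acts on spherical harmonics of degree $\ell$ as multiplication by $\int\psi(t)P_{\ell,k}(t)\,dt$.

The first lemma is a version with derivatives of a limit due to Schoenberg [22]. We prove it in the appendix.

**Lemma 1.** *Fix $q$ and $\theta<1$. As $k\to\infty$, the derivatives of orders $0,\dots,q$ of $P_{\ell,k}(t)-t^\ell$ tend to zero, uniformly over $\ell\ge0$ and $|t|\le\theta$.*

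The second lemma shows that sampling barely increases the norm of a kernel.

**Lemma 2.** *Let $K(x,y)\in\mathbf R^{n_0\times n_0}$ be a kernel, possibly depending on $N$, whose operator has norm $\|K\|\le1$. Suppose its entries are bounded by $B$, where $B^2\log N=o(N)$. Let $\widehat K$ have entries $K(x_i,y_j)_{ab}/N$. Then $\|\widehat K\|\le\|K\|+o(1)$ with probability tending to one.*

*Proof.* We use [21, Theorem 3.1]. If $Y_i$ are independent copies of a vector $Y$ with $\|Y\|\le M$ and $\|\mathbf EYY^T\|\le1$, then

$$
\mathbf E\Big\|\frac1N\sum_iY_iY_i^T-\mathbf EYY^T\Big\|\le CM\sqrt{\frac{\log N}{N}},\tag{5}
$$

provided the right side is less than one. The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite rank approximation.

Let $Y_a(x)$ be row $a$ of $K(x,\cdot)$, viewed as a vector valued $L^2$ function. Then $\|Y_a(x)\|\le B\sqrt{n_0}$ and $\sum_a\mathbf EY_aY_a^T=K^*K$. Define an operator $R$ by $(Rf)_{a,i}=N^{-1/2}\langle Y_a(x_i),f\rangle$. Applying (5) for each $a$ gives $\|R^*R\|\le\|K\|^2+o(1)$ in probability.

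Now condition on the $x_i$, and put $Y'_b(y)=N^{-1/2}(K(x_i,y)_{ab})_{a,i}$. These vectors also have norm at most $B\sqrt{n_0}$. They satisfy

$$
\sum_b\mathbf EY_b'Y_b'^T=RR^*,\qquad\widehat K\widehat K^T=\sum_b\frac1N\sum_jY'_b(y_j)Y'_b(y_j)^T .
$$

Apply (5) to $Y_b'/2$ for each $b$. ∎

The third lemma makes row and column sums exact. Write $\Pi=\mathbf 1\mathbf 1^T/N$.

**Lemma 3.** *Fix $c\in(0,1)$. Let $A\in\mathbf R^{N\times N}$ be nonnegative, with $\|A-\Pi\|\le1-c$ and all row and column sums at least $1-c/2$. Suppose the row and column sums of $W$ are within $\varepsilon$ of one. Then there is a matrix $\widetilde W$ whose row and column sums all equal one, such that*

$$
|\widetilde W_{ij}-W_{ij}|\le O(\varepsilon\log N)A_{ij},\qquad\|\widetilde W-W\|=O(\varepsilon\log N).
$$

*Proof.* Let $L$ be the Laplacian of the bipartite graph with weights $A$. Its second smallest eigenvalue is at least $1-c/2-\sigma_2(A)\ge c/2$. The vector $f=(\mathbf 1-W\mathbf 1,\ W^T\mathbf 1-\mathbf 1)$ has sum zero. Since $e^{-tL}$ is a stochastic matrix,

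$$
\|e^{-tL}f\|_\infty\le\varepsilon\min\{1,\sqrt{2N}e^{-ct/2}\}.
$$

Thus $(h,h')=\int_0^\infty e^{-tL}f\,dt$ solves $L(h,h')=f$ and has entries $O(\varepsilon\log N)$.

Set $\widetilde W=W+\operatorname{diag}(h)A-A\operatorname{diag}(h')$. The equation $L(h,h')=f$ says that all its sums equal one. The bounds follow because $\|A\|\le2$. ∎

*Proof of Theorem 5.* Choose $\epsilon>0$ so that

$$
\max\{\rho,\rho^{q+1}\|Z_+\|\}+\epsilon(\|Z_+\|+\|Z_-\|)<1-\gamma .\tag{6}
$$

Since $\|Z_0\|=1$, this implies $\rho+\epsilon<1$. Let $\beta$ be a smooth even probability density supported in $[-1,1]$, and write $\beta_\delta(t)=\beta(t/\delta)/\delta$. Define

$$
\psi_+(t)=\beta_{\delta^q}(t-\rho),\qquad\psi_0=\beta_\delta,\qquad\psi_-=\sum_{j=0}^q\frac{(-\rho)^j}{j!}\beta_\delta^{(j)} .
$$

For $\bullet\in\{+,0,-\}$, let $K_\bullet(x,y)=(\psi_\bullet/g_k)(x^Ty)$, with eigenvalues $\lambda_\ell^\bullet=\int\psi_\bullet P_{\ell,k}$. In all three cases $\lambda_0^\bullet=1$. Integration by parts gives

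$$
\lambda_\ell^-=\int\beta_\delta(t)\sum_{j=0}^q\frac{\rho^j}{j!}P_{\ell,k}^{(j)}(t)\,dt .
$$

Take $\theta=(1+\rho)/2$. The derivatives of $t^\ell$ of order at most $q+1$ are bounded on $[-\theta,\theta]$, uniformly in $\ell$. By Lemma 1 we can therefore fix $k$ so that, for all small $\delta$ and all $\ell\ge1$,

$$
|\lambda_\ell^+-\rho^\ell|\le\epsilon,\qquad|\lambda^0_\ell|\le\epsilon,\qquad|\lambda_\ell^--\rho^\ell1_{\{\ell\le q\}}|\le\epsilon .\tag{7}
$$

Consider the matrix valued kernel $K=(K_+-1)Z_++(K_--1)Z_-$. Its operator vanishes on constants and acts on degree $\ell\geq1$ as $\lambda_\ell^+Z_++\lambda_\ell^-Z_-$. Up to the errors in (7), this matrix is $\rho^\ell Z_0$ for $\ell\le q$, and $\rho^\ell Z_+$ for $\ell>q$. So $\|K\|$ is at most the left side of (6).

Next we sample. Put $(W_\bullet)_{ij}=K_\bullet(x_i,y_j)/N$. All the kernels are bounded by $B=O(\delta^{-q-1})$, so $B^2/N=O(\delta)$. Apply Lemma 2 to $K$, $K_+-1$ and $K_0-1$. With probability tending to one,

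$$
\|Z_+\otimes(W_+-\Pi)+Z_-\otimes(W_--\Pi)\|\le\|K\|+o(1),\tag{8}
$$

$$
\|W_+-\Pi\|\le\rho+\epsilon+o(1),\qquad\|W_0-\Pi\|\le\epsilon+o(1).
$$

By Hoeffding's inequality and a union bound, we may also assume that every row and column sum of each $W_\bullet$ is $1+O(\sqrt{\delta\log N})$.

Apply Lemma 3 to $W_+$ with $A=W_+$, and to $W_-$ with $A=W_0$. The matrices $\widetilde W_\pm$ remain supported on their bands, have all sums equal to one, and differ from $W_\pm$ by $o(1)$ in norm. Hence

$$
Z=Z_+\otimes\widetilde W_++Z_-\otimes\widetilde W_-
$$

is supported on the lifted pattern.

Both $Z$ and $Z^T$ preserve $\mathbf R^{n_0}\otimes\mathbf 1$ and its orthogonal complement. The first space contains the singular vectors of $X^0$, and there $Z$ acts as $Z_0$. On the second space its norm is less than $1-\gamma$, by (6) and (8). So $Z$ is a certificate of gap at least $\gamma$.

Finally, every matrix $USV^T$ is constant on blocks, and each block in $\mathcal O_+\cup\mathcal O_-$ contains an observed entry. The injectivity condition therefore passes from the template to the lifted instance. ∎

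### 4.2 Failure of small sketches

The next lemma repairs the decoy.

**Lemma 4.** *Suppose $X',X^0\in\mathbf R^{n\times n}$ satisfy $\|P_{\mathcal O}(X'-X^0)\|_\infty\le\varepsilon$. Let $\mathcal S$ have size $s$, and let $X$ be a uniformly random signing of $X^0$. Then*

$$
\mathbf E\big(\operatorname{val}(\mathcal S,X)-\|X'\|_*\big)_+\le\varepsilon\sqrt{ns}.
$$

*If $\mathcal S$ is a selection, the bound holds for each signing, without the expectation.*

*Proof.* Write $X=D_1X^0D_2$ and $E=D_1P_{\mathcal O}(X'-X^0)D_2$. Let $\mathcal P$ be the orthogonal projector of $\mathbf R^{\mathcal O}$ onto the row space of $\mathcal S$. The matrix $D_1X'D_2-\mathcal PE$ has the same sketch as $X$. Hence

$$
\operatorname{val}(\mathcal S,X)\le\|X'\|_*+\sqrt n\,\|\mathcal PE\|_F .
$$

For a selection, $\|\mathcal PE\|_F^2\le s\varepsilon^2$. In general, distinct entries of $E$ are uncorrelated and have mean zero, so $\mathbf E\|\mathcal PE\|_F^2\le\varepsilon^2\operatorname{tr}\mathcal P\le s\varepsilon^2$. ∎

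Given $\eta$, fix $q$ with $3/(2q+3)<\eta$. For $s\le n^{2-\eta}$, the cost of repairing the decoy (4) is

$$
O(\delta^q\sqrt{ns})=O\big(n^{1+(3/(2q+3)-\eta)/2}\big)=o(\|X^0\|_*).\tag{9}
$$

It remains to find templates for which Theorem 5 applies and the decoy has small norm.

*Proof of Theorem 4.* Take

$$
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Z_0=H/\sqrt2,
$$

with $\mathcal O_-=\{(2,2)\}$ and the other three entries in $\mathcal O_+$. This template is flat and $1$-regular. Moreover,

$$
\Lambda:=\|Z_+\|=\frac{1+\sqrt5}{2\sqrt2}>1 .
$$

Define $\rho$ by $\rho^{q+1/2}\Lambda=1$. Then $\rho^{q+1}\Lambda=\sqrt\rho<1$, so Theorem 5 applies.

Let $(a,b)$ be a top singular pair of $Z_+$. For $t>0$, put $A_-=H-tP_{\mathcal O_+}(ab^T)$ and $A_+=A_-+tab^T$. Since $H$ is invertible, the nuclear norm is differentiable at $H$, with gradient $Z_0$. Therefore, as $t\to0$,

$$
\|A_-\|_*+\rho^{-q}\|A_+-A_-\|_*=\|H\|_*-t\Lambda(1-\sqrt\rho)+o(t).
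$$

Fix a small $t$. By (4), $\|X'\|_*\le(1-2\gamma)\|X^0\|_*$ for all sufficiently small $\gamma>0$. Lemma 4, (9) and Markov's inequality finish the proof. ∎

For Theorem 3 we need a template of bounded rank that is recovered from entries far smaller than its typical entry.

**Lemma 5.** *There are absolute constants $\kappa$ and $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0)$ there is a flat template of rank $2\kappa$, whose certificate has gap at least $3/4$, and there are matrices $A_\pm$ agreeing with $H$ on $\mathcal O_\pm$, such that*

$$
\|H\|_*=\kappa n_0,\qquad\|Z_+\|\le\kappa/\tau,\qquad\|A_\pm\|_*\le2\tau n_0 .
$$

*Proof.* Let $\kappa\ge8$ be even. On the torus $(\mathbf R/2\pi\mathbf Z)^\kappa$, put $\phi(x)=\sum_a\sin x_a$. Let $Q$ be a large even integer. Let $\mu$ be the probability measure with density proportional to $\beta_{1/Q}(\phi(x)-\tau)$, where $\beta$ is as above.

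*Fourier coefficients.* For uniform $x$ and $\omega\in\mathbf Z^\kappa$, Fourier inversion and Bessel's integral give

$$
F(\omega):=\mathbf E\big[\beta_{1/Q}(\phi(x)-\tau)e^{i\omega^Tx}\big]=\frac1{2\pi}\int\widehat\beta(t/Q)\,e^{it\tau}\prod_aJ_{\omega_a}(t)\,dt .
$$

Here $\widehat\beta$ is real and even, with $|\widehat\beta|\le\widehat\beta(0)=1$. For integer $\nu$ and $|t|\le1$, the power series of the Bessel functions give

$$
|J_\nu(t)|\le|t|^{|\nu|}e^{-t^2/5},\qquad J_0(t)\ge1-t^2/4 .
$$

For $|t|\ge1$ we use Landau's bound $|J_\nu(t)|\le0.8|t|^{-1/3}$, which is uniform in $\nu$ [17].

If $\|\omega\|_1$ is even, the product of Bessel functions is even, so $\operatorname{Im}F(\omega)=0$. If $\|\omega\|_1\ge3$, then

$$
|\operatorname{Im}F(\omega)|\le\frac\tau\pi\Big(\int_0^1t^4e^{-\kappa t^2/5}dt+0.8^\kappa\int_1^\infty t^{1-\kappa/3}dt\Big)\le C\tau\kappa^{-5/2}.
$$

As $\tau$ and $1/Q$ tend to zero, dominated convergence gives $F(0)\to\frac1{2\pi}\int J_0^\kappa\ge\kappa^{-1/2}/C$. We can therefore fix $\kappa$, and then $\tau_0<1/2$, so that for $\tau<\tau_0$ and large $Q$,

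$$
\Big|\int\sin(\omega^Tx)\,d\mu\Big|=\frac{|\operatorname{Im}F(\omega)|}{F(0)}\le\frac{\tau}{8\kappa}\qquad\text{for }\omega\notin\mathcal E:=\{\pm e_1,\dots,\pm e_\kappa\}.\tag{10}
$$

*Passing to a finite group.* Fix $\tau$ and let $Q\to\infty$. Let $\mathbb G$ be the subgroup of the torus with spacing $2\pi/Q$, and put $n_0=Q^\kappa$. Draw $x$ from $\mu$. Round each coordinate, independently and without bias, to an adjacent grid value, obtaining $\bar x\in\mathbb G$.

The function $\mathbf E[e^{i\omega^T\bar x}\mid x]$ is the piecewise multilinear interpolant of $e^{i\omega^Tx}$. Its Fourier series is

$$
\sum_{\omega'\equiv\omega\ (\mathrm{mod}\ Q)}e^{i\omega'^Tx}\prod_a\Big(\frac{\sin(\pi\omega'_a/Q)}{\pi\omega'_a/Q}\Big)^2,
$$

where a quotient $0/0$ is read as one. The coefficients are nonnegative, and evaluation at $x=0$ shows that they sum to one. So the law of $\bar x$ satisfies the bound (10) for every $\omega\notin\mathcal E$ modulo $Q$.

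Take the empirical measure of $Q$ independent copies of $\bar x$, and average it over cyclic shifts of the coordinates. Call the result $\bar\mu$. On its support $\phi=\tau+O(1/Q)$. By symmetry,

$$
\int\sin x_a\,d\bar\mu=\tau'/\kappa\quad\text{for all }a,\qquad\text{where }\tau'=\tau+O(1/Q).
$$

By Hoeffding's inequality and a union bound over the $Q^\kappa$ frequencies, we can choose the sample so that

$$
\Big|\int\sin(\omega^Tx)\,d\bar\mu\Big|\le\frac{\tau'}{4\kappa}\qquad\text{for }\omega\notin\mathcal E\text{ modulo }Q.\tag{11}
$$

Choose a grid angle $\vartheta=\arcsin\tau+O(1/Q)$. Let $\mathcal B$ consist of the support of $\bar\mu$ and the $2\kappa$ points $\vartheta e_a$ and $(\pi-\vartheta)e_a$. Then $|\mathcal B|=O(Q)$, and $\phi=\tau+O(1/Q)$ on $\mathcal B$. In particular, $\mathcal B$ and $-\mathcal B$ are disjoint.

*The template.* For $x,y\in\mathbb G$, set

$$
H_{xy}=\phi(x-y),\qquad\mathcal O_\pm=\{(x,y):x-y\in\pm\mathcal B\},\qquad(Z_\pm)_{xy}=\pm\frac\kappa{2\tau'}\,\bar\mu(\pm(x-y)).
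$$

The characters of $\mathbb G$ diagonalize these matrices. The eigenvalues of $H$ are $\mp in_0/2$ at $\omega=\pm e_a$, and zero elsewhere. So $H$ is flat, with rank $2\kappa$ and nuclear norm $\kappa n_0$.

The eigenvalues of $Z_0=Z_++Z_-$ are $-i(\kappa/\tau')\int\sin(\omega^Tx)\,d\bar\mu$. They equal $\mp i$ at $\pm e_a$, and by (11) they have modulus at most $1/4$ elsewhere. So $Z_0$ is a certificate of gap at least $3/4$. Also $\|Z_+\|=\kappa/(2\tau')\le\kappa/\tau$.

For injectivity, first note that the characters in $\mathcal E$ are linearly independent on $\mathcal B$. Indeed, suppose a combination of the functions $\sin x_a$ and $\cos x_a$ vanishes there. Comparing its values at $\vartheta e_a$ and $(\pi-\vartheta)e_a$ removes the cosines, and then its value at $\vartheta e_a$ removes the sines.

A matrix $USV^T$ for this template has entries $\sum_{\omega,\omega'\in\mathcal E}c_{\omega\omega'}e^{i\omega^Tx-i\omega'^Ty}$. Suppose it vanishes at $x=y+u$ for all $y\in\mathbb G$ and $u\in\mathcal B$. Separating frequencies in $y$ gives $\sum_{\omega-\omega'=\xi}c_{\omega\omega'}e^{i\omega^Tu}=0$ on $\mathcal B$, for each $\xi$. Hence every $c_{\omega\omega'}$ is zero.

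Finally, let $A_\pm$ equal $H$ on $\mathcal O_\pm$ and $\pm\tau$ elsewhere. The matrix $A_\pm\mp\tau\mathbf 1\mathbf 1^T$ has $O(n_0Q)$ nonzero entries, each of size $O(1/Q)$. Its nuclear norm is thus $O(n_0/\sqrt Q)$, which is at most $\tau n_0$ for large $Q$. ∎

*Proof of Theorem 3.* Take $r=2\kappa$, and $q$ as in (9). Choose $\rho\le\eta/48$ so small that $\tau:=4\kappa\rho^{q+1}<\tau_0$, and lift the template of Lemma 5. Since $\rho^{q+1}\|Z_+\|\le1/4$, Theorem 5 gives a $\frac12$-regular instance for every large $N$. By (4),

$$
\|X'\|_*\le6\tau\rho^{-q}n_0N=24\rho\|X^0\|_*\le\tfrac\eta2\|X^0\|_* .
$$

Parts 2 and 3 follow from Lemma 4, (9) and Markov's inequality. ∎

These instances also show that Theorem 1 is sharp. With probability tending to one they have $D=O(\delta N)$, and the entries of $Z$ are $O(\delta^{-q-1}/N)$. Hence $D\|Z\|_F^2=O(N\delta^{-2q})$, and a Gaussian sketch of this order is faithful. By Lemma 4, sketches whose size is a small constant multiple of $N\delta^{-2q}$ fail. The constants here depend on $\eta$.

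## 5 Patterns in Which Every Entry Is Needed

If we ask only when exact recovery is lost, the exponent two is attained. The same example answers a question in distance geometry.

A *framework on the line* is a graph with a real position $p_v$ for each vertex. It is *universally rigid* if every placement in any Euclidean space with the same edge lengths is congruent to it. This is the property that makes semidefinite sensor network localization exact.

Zhu, So and Ye [24] show that linearly many edges suffice in lateration graphs. For the weaker property of generic global rigidity, minimal graphs in fixed dimension always have linearly many edges [13]. Jordán and Nguyen [16] study universal rigidity on the line and raise questions about edge counts. Our result concerns an open set of placements, which includes generic ones. It does not concern graphs that are universally rigid in every generic placement.

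**Theorem 6.** *For each $N\ge3$ there is a bipartite graph $G$ with sides of sizes $2N$ and $3N$, and with $2N^2+2N$ edges, such that:*

1. *Some matrix of rank two is regular on the pattern $G$. After any one entry is deleted, it is no longer a completion of least nuclear norm.*
2. *For a nonempty open set of placements on the line, $G$ is universally rigid, and deleting any one edge destroys universal rigidity.*

For $i=1,\dots,N$, the row vertices are $a_i^+,a_i^-$ and the column vertices are $o_i,b_i^+,b_i^-$. There are three kinds of edges:

$$
\text{central: }o_ia_i^\pm,\qquad\text{far: }a_i^\pm b_i^\mp,\qquad\text{near: }a_i^\pm b_j^\pm\ \ (i\ne j).
$$

For $y>1$, the placement $p^y$ puts $o_i$ at $0$, $a_i^\pm$ at $\pm1$, and $b_i^\pm$ at $\pm y$.

For real edge weights $w$, let $L_w$ be the symmetric matrix of the form $\sum w_{uv}(x_u-x_v)^2$. We call $w$ a *stress* of $p$ if $L_wp=0$, and a *psd stress* if also $L_w\succeq0$. The proof rests on the following lemma.

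**Lemma 6.** *Let $y_*=3-4/N$. For $1<y<y_*$, the placement $p^y$ has a psd stress $w$ with $\ker L_w=\operatorname{span}(\mathbf 1,p^y)$. For all placements near $p^{y_*}$, every nonzero psd stress is nonzero on every edge.*

*Proof.* Put $\nu=1/(y-1)$ and $\varphi=1/(y+1)$. Let $w^y$ give the central, far and near edges the weights $2$, $-\varphi$ and $\nu/(N-1)$, respectively. The equations $L_wp^y=0$ show that this is a stress. They also show that, up to scaling, it is the only stress that is constant on each kind of edge.

The form splits over vectors that take the values $c\xi_i$, $a_\pm\xi_i$ and $b_\pm\xi_i$ at $o_i$, $a_i^\pm$ and $b_i^\pm$. Here $\xi$ ranges over an orthonormal basis of $\mathbf R^N$ containing $\mathbf 1/\sqrt N$. Put $\theta=1$ for that basis vector, and $\theta=-1/(N-1)$ for the others. Each piece splits further into an even part ($a_\pm=a$, $b_\pm=b$) and an odd part ($a_\pm=\pm a$, $b_\pm=\pm b$, $c=0$). Half the form equals

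$$
\begin{aligned}
\text{even:}\quad&2(a-c)^2+(\nu-\varphi)(a^2+b^2)-2(\theta\nu-\varphi)ab,\\
\text{odd:}\quad&2a^2+(\nu-\varphi)(a^2+b^2)-2(\theta\nu+\varphi)ab .
\end{aligned}
$$

For $\theta=1$, both forms are psd, using $\nu-\varphi=2\nu\varphi$. Their kernels give $\mathbf 1$ and $p^y$. For $\theta=-1/(N-1)$, both are positive definite if

$$
\nu-\varphi>\varphi+\nu/(N-1),
$$

which is equivalent to $y<y_*$. This proves the first claim.

At $y=y_*$ the stress $w^{y_*}$ is still psd. For every $\xi\perp\mathbf 1$, its kernel now also contains the vector $x^\xi$ that takes the value $\xi_i$ at $o_i$ and $a_i^\pm$, and $-\xi_i$ at $b_i^\pm$.

Let $w$ be any psd stress of $p^{y_*}$. Average it over permutations of the indices and the exchange of $+$ and $-$. The average is a multiple of $w^{y_*}$, and every term in the average is psd. Hence $L_wx^\xi=0$ for all $\xi\perp\mathbf 1$.

Evaluate this equation at $b_j^\pm$, with $\xi=e_i-e_{i'}$ and $i,i'\ne j$. It shows that the near edges at $b_j^\pm$ have equal weights. The same argument applies at $a_j^\pm$. Each of the two graphs of near edges is connected, so the near weights are constants $\kappa_+$ and $\kappa_-$.

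The equation $L_wp^{y_*}=0$ at $b_i^\pm$ gives its far edge the weight

$$
-\kappa_\pm(N-1)\frac{y_*-1}{y_*+1}=-\kappa_\pm\frac{N-2}2 .
$$

The equation $L_wx^\xi=0$ at $a_i^+$ now reads $(N-2)(\kappa_+-\kappa_-)\xi_i=0$. So $\kappa_+=\kappa_-$. The equations $L_wp^{y_*}=0$ at $a_i^\pm$ determine the central weights, and thus $w$ is a multiple of $w^{y_*}$.

If the second claim failed, placements tending to $p^{y_*}$ would have psd stresses of unit norm that vanish on one fixed edge. A limit point would be a nonzero multiple of $w^{y_*}$ vanishing on that edge, which is impossible. ∎

*Proof of Theorem 6.* Fix $y<y_*$ so that $p^y$ lies in the open neighborhood given by Lemma 6.

For part 1, let $D$ be the diagonal part of $L_{w^y}$. Its diagonal entries are $4$, $2+\nu-\varphi$ and $\nu-\varphi$, which are all positive. Write

$$
D^{-1/2}L_{w^y}D^{-1/2}=\begin{pmatrix}I&-Z\\-Z^T&I\end{pmatrix},\qquad D^{1/2}\,[\,\mathbf 1,\ p^y\,]=\begin{pmatrix}F_R\\F_C\end{pmatrix}.
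$$

By Lemma 6, $\|Z\|=1$ and exactly two singular values of $Z$ equal one. Also $ZF_C=F_R$ and $Z^TF_R=F_C$. So $Z$ is a certificate with positive gap for the rank two matrix $X^0=F_RF_C^T=ZF_CF_C^T$.

If $F_RSF_C^T$ vanishes on $G$, then $(1,u)S(1,v)^T=0$ for all $u\in\{\pm1\}$ and $v\in\{0,\pm y\}$. Hence $S=0$, and the instance is regular.

Any certificate $Z'$ of $X^0$ also satisfies $Z'F_C=F_R$ and $Z'^TF_R=F_C$. Therefore

$$
D^{1/2}\begin{pmatrix}I&-Z'\\-Z'^T&I\end{pmatrix}D^{1/2}
$$

is psd, is nonzero, and annihilates $\mathbf 1$ and $p^y$. It is the matrix of a nonzero psd stress, so $Z'$ uses every edge. By Proposition 1, no entry can be deleted.

For part 2 we use the stress arguments of Connelly [9] and Alfakih [2]. For $p$ near $p^y$, the weights

$$
w_{uv}=w^y_{uv}\,\frac{p_u^y-p_v^y}{p_u-p_v}
$$

form a stress of $p$. The kernel of $L_w$ contains $\mathbf 1$ and $p$, and its other eigenvalues remain positive by continuity. A placement $x$ in any dimension with the same edge lengths satisfies $\sum w_{uv}\|x_u-x_v\|^2=p^TL_wp=0$. So each of its coordinates lies in $\operatorname{span}(\mathbf 1,p)$. One edge length fixes the scale, and $x$ is congruent to $p$.

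Now delete an edge. Consider the affine space of symmetric matrices $Y$ with $Y\mathbf 1=0$ and

$$
Y_{uu}+Y_{vv}-2Y_{uv}=(p_u-p_v)^2
$$

on the remaining edges. Suppose none of its members were positive definite on $\mathbf 1^\perp$. A separating hyperplane would then give nonzero weights $w'$ on the remaining edges with $L_{w'}\succeq0$ and $p^TL_{w'}p\le0$. This would be a psd stress that misses an edge, contrary to Lemma 6.

So some member is positive definite on $\mathbf 1^\perp$. It is the Gram matrix of a placement of affine dimension $5N-1$, which is not congruent to $p$. ∎

## Appendix

*Proof of Proposition 1.* The certificates are exactly the subgradients of the nuclear norm at $X^0$ that are supported on $\mathcal O$. So part 1 is the optimality condition for minimizing over an affine space.

For part 2, write a compact singular value decomposition $X=\sum\sigma_ia_ib_i^T$. Then

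$$
\sum\sigma_ia_i^TZb_i=\langle Z,X^0\rangle=\|X^0\|_*\ge\sum\sigma_i .
$$

Hence $Zb_i=a_i$ for each $i$, and we take $R=\sum\sigma_ib_ib_i^T$.

If the gap is positive, the range of $R$ lies in that of $V$. Then $X-X^0$ has the form $USV^T$, and injectivity gives part 3. ∎

*Proof of Lemma 1.* Laplace's formula [3] states that

$$
P_{\ell,k}(t)=\mathbf E\,h^\ell,\qquad h=t+i\zeta\sqrt{1-t^2},
$$

where $\zeta$ has density proportional to $(1-\zeta^2)^{(k-4)/2}$ on $[-1,1]$. As $k\to\infty$, $\zeta\to0$ in probability. This proves the claim for each fixed $\ell$.

For $|t|\le\theta$, the first $q$ derivatives of $h$ are bounded, and $|h|^2\le1-(1-\theta^2)(1-\zeta^2)$. Thus, for $\ell\ge2q$ and $j\le q$,

$$
|\partial_t^jh^\ell|\le C_1\ell^qe^{-\ell(1-\theta^2)(1-\zeta^2)/4}\le\frac{C_2}{\ell}(1-\zeta^2)^{-q-1},
$$

where $C_1,C_2$ depend only on $q$ and $\theta$. The expectation of $(1-\zeta^2)^{-q-1}$ is a ratio of beta integrals that tends to one as $k\to\infty$. So these derivatives of $P_{\ell,k}$ are $O(1/\ell)$, uniformly for large $k$. Setting $\zeta=0$ gives the same bound for $t^\ell$, and the convergence is uniform in $\ell$. ∎
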